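# Universal Superposition: Stable Feature Geometry Beyond Spectral Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A toy model of superposition that saturates its capacity arranges its features into tight frames. Ivanov et al. (2026) propose to classify these frames by their spectra and by association schemes. We show that no such classification exists, even among strict local minima of the loss. In the original ReLU model, with uniform importance and any sufficiently high fixed sparsity, every sparse regular graph of suitable order is the non-interference pattern of a strict local minimum that saturates capacity exactly. For infinitely many $n$, the model with $n$ features in $n/16$ dimensions has $n^{(1/4-o(1))n}$ inequivalent such minima. They share one frame operator, one spectral measure and one loss value. They have no symmetry except $\pm I$, and they lie in no association scheme. Conversely, some saturating critical points that do form association schemes are saddles. The proofs rest on a stability criterion for tight frames that is governed by the fourth cumulant of the features.

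## 1. Introduction

A network in superposition stores many features in few dimensions, and the angles between feature vectors decide which features disturb one another. The standard setting for studying these angles is the toy model of Elhage et al. (2022):
$$L(W,b)=\mathbb E\,\|x-\mathrm{ReLU}(W^\top Wx+b)\|^2,\qquad W\in\mathbb R^{m\times n}.$$
The coordinates of $x$ are independent. Each is $0$ with probability $S=1-p$ and uniform on $[0,1]$ otherwise. Small trained models produce recognizable shapes such as digons, simplices and pentagons.

Ivanov et al. (2026) study these shapes through the Gram matrix $M=W^\top W$ and the frame operator $F=WW^\top$. The spectral measure $\mu_i$ records how the column $W_i$ spreads over the eigenspaces of $F$. The dimensionalities $D_i=M_{ii}^2/(M^2)_{ii}$ sum to at most $m$. When this capacity bound is saturated, each $\mu_i$ is a point mass and $W$ is an orthogonal sum of tight frames (see also Scherlis et al., 2022). Ivanov et al. then use association schemes to identify the frames, and they hypothesize that these configurations are stable under training.

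Tight frames come in continuous families, so saturation alone cannot produce a discrete list. But most tight frames are not even critical points of $L$. The natural way to strengthen the theory is therefore to bring in stability, in one of two directions:

- **Stability implies structure.** Every saturating local minimum lies in an association scheme, or is at least determined by its spectral data.
- **Structure implies stability.** Every saturating critical point that lies in an association scheme is a local minimum.

We show that both statements are false. We work with the exact loss at fixed $p$, so a constant fraction of the features is active on a typical input.

**This paper makes three contributions.**

- We prove a stability criterion for a class of tight frames, with no symmetry assumption beyond antipodal pairing (Theorem 1). To our knowledge, it gives the first provably stable indecomposable geometries of this model at fixed sparsity in unbounded dimension.
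- We realize arbitrary sparse regular graphs, and arbitrary finite sign patterns, inside stable saturating minima (Theorem 2, Corollary 3).
- We construct superexponentially many stable geometries with identical spectral data and no association scheme, as well as association schemes that are unstable (Corollaries 4 and 5).

Appendix D discusses earlier work.

## 2. Motivating the Construction

We first show how a graph can be stored in a tight frame without affecting its spectrum. We then explain why the loss should hold that frame in place.

### 2.1. From Graphs to Frames

Call $T\in\mathbb R^{m\times N}$ a **$(k,d)$-frame** if its columns are unit vectors, $TT^\top=kI$, and distinct columns have inner products in $\{0,\pm a\}$, where $a=\sqrt{(k-1)/d}<1$. Then $N=km$. Since $\sum_j\langle T_i,T_j\rangle^2=k$, each column is non-orthogonal to exactly $d$ others. Frames of this kind are called orthobiangular by Fickus et al. (2018).

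**Lemma 2.1 (Line Systems).** *There is $c_0>0$ such that the following holds for every large multiple $r$ of $8$ and every $0\le z\le c_0\sqrt r$. Each $z$-regular graph $\Gamma$ on $v=7r+1+z$ vertices has a family of $8$-element vertex sets, called lines, such that:*

1. *two non-adjacent vertices lie on exactly one common line, and two adjacent vertices lie on none;*
2. *each line meets each closed neighborhood of $\Gamma$ in at most two vertices.*

The proof is in Appendix A. Each vertex lies on $r$ lines, so there are $m=vr/8$ lines. Use them as the coordinates of $\mathbb R^m$, and let $E_P$ be the coordinate subspace of the lines through the vertex $P$.

Now let $r$ be a power of two. Following the Steiner construction (Fickus et al., 2012; 2018), place in each $E_P$ the columns of $H_P/\sqrt r$, where $H_P$ is any $r\times r$ Hadamard matrix. The resulting $N=vr$ vectors have three properties.

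1. **They form a tight frame.** The matrix $TT^\top$ is the sum of the projectors onto the $E_P$, which is $8I$.
2. **They encode $\Gamma$.** Vectors at distinct vertices are orthogonal if the vertices are adjacent, and otherwise have inner product $\pm1/r$. So $T$ is an $(8,7r^2)$-frame with $N-d=(1+z)r$.
3. **Orthogonal vectors are spread out.** If $T_i$ sits at $P$, the vectors orthogonal to it sit in the closed neighborhood of $P$. By Lemma 2.1(2),
$$\sum_{j:\,T_j\perp T_i}T_jT_j^\top\preceq 2I. \tag{2.1}$$

### 2.2. Where Stability Comes From

This subsection is heuristic and is not used in the proofs. Represent features by the antipodal pairs $\pm T_i$. For large $d$ the interference is nearly Gaussian, so to leading order the loss sees only its variance. That variance is the same for all unit-norm tight frames of a given size.

The third cumulant cancels within antipodal pairs, so the fourth cumulant breaks the tie. On tight frames it acts as the pair potential $(t^2-a^2)^2$, whose curvature is $8a^2$ at $t=\pm a$ and $-4a^2$ at $t=0$. The frame should therefore be stable if every deformation of its Gram matrix has less than two thirds of its squared norm on the zero entries. Inequality (2.1) will guarantee this for every $\Gamma$.

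## 3. General Tools

Fix $k\ge2$. Put $\xi_j=x_j-p/2$ and
$$\sigma^2=\mathbb E\xi_j^2\sim p/3,\qquad \kappa_3=\mathbb E\xi_j^3\sim p/4,\qquad \kappa_4=\mathbb E\xi_j^4-3\sigma^4\sim p/5\qquad(p\to0).$$
We take $p$ small enough that $\kappa_3,\kappa_4>0$. Matrix norms are Frobenius norms, and $J$ is the all-ones matrix. The lemmas of this section are proved in Appendix B.

**Doubles.** The *double* of a $(k,d)$-frame with parameters $(g,b)$ has weights $W=\sqrt g\,[T,-T]$ and all biases equal to $b$. Then $n=2N$ and $F=\lambda I$ with $\lambda=2kg$. Hence $\mu_i=\delta_\lambda$ and $D_i=m/n$, so capacity is saturated.

Write $\bar i$ for the antipode of $i$, and $\Pi$ for the corresponding permutation matrix. Call $j$ *far* from $i$ if $j\notin\{i,\bar i\}$. With $\epsilon=ga$, the far entries in each row of $M$ consist of $d$ copies of $\epsilon$, $d$ copies of $-\epsilon$, and zeros. Let $A$ be the $0/1$ matrix marking the entries $\pm\epsilon$. Since zero entries do not affect the loss, $L/n$ is a function $\ell_d(g,b)$ that does not depend on $T$.

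**Row losses.** Replace the biases by the coordinates $c_i=b_i+\frac p2\sum_{j\text{ far}}M_{ij}$. At a double, $c_i=b$. With $\varphi(g,u)=\mathbb E(x_1-(gx_1+u)_+)^2$, we have $L=\sum_iR_i$, where
$$R_i=\mathbb E\,\varphi\Big(M_{ii},\ c_i+M_{i\bar i}x_{\bar i}+\sum_{j\text{ far}}M_{ij}\xi_j\Big).$$
We regard $R_i$ as a function of $c_i$ and of row $i$ of $M$.

**Lemma 3.1 (Regularity).** *Each $R_i$ is $C^2$ near any double with $-g<b<0$.*

**Gaussian limit.** For an independent standard Gaussian $Z$, define
$$\mathcal L(g,\bar g,V,c)=\mathbb E\,\varphi(g,\ c-\bar g x_2+\sqrt V Z),\qquad \mathcal L_j=\partial_c^j\mathcal L .$$
Put $V_g=2\sigma^2(k-1)g^2$ and $\ell(g,b)=\mathcal L(g,g,V_g,b)$. Derivatives of $\mathcal L$ are evaluated at $(g,g,V_g,b)$, and $\nabla^2\mathcal L[\cdot]$ denotes the Hessian quadratic form. Let $K=[\frac12,2]\times[-\frac14,\frac14]$.

**Lemma 3.2 (Gaussian Limit).** *If $p<p_0(k)$, every minimizer $(g,b)$ of $\ell$ on $K$ has the following properties.*

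1. *It is interior to $K$, with $b<0$ and $\ell(g,b)=O_k(p^2\log(1/p))$.*
2. *$\mathcal L_3>0$, $\mathcal L_4>0$ and $g\sigma^2\mathcal L_2>p^2/2$.*
3. *For $\iota\in\{0,1\}$, the following form on $\mathbb R^3$ is positive definite:*
$$B_\iota(X,e,\beta)=\nabla^2\mathcal L\big[X,\ \iota X,\ \sigma^2(2g(k-1-\iota)X+e),\ \beta\big]+\sigma^2\mathcal L_2\Big(\frac{e^2}{2kg^2}-2X^2\Big).$$

**Finite-size corrections.** Let $\mathcal H_i$ be the Hessian form of $R_i$ at a double, in the direction that changes $M$ by $X$ and $c$ by $\beta$. The corresponding change in interference variance is $\dot V_i=2\sigma^2\sum_{j\text{ far}}M_{ij}X_{ij}$.

**Lemma 3.3 (Cumulant Expansion).** *Fix $k$ and $p$, and let $d\to\infty$. The following hold uniformly over $(k,d)$-frames and over $(g,b)\in K$ with $b<0$.*

1. *We have $\partial R_i/\partial M_{i\bar i}\ge-p^2/2$. For far $j$, we have $\partial R_i/\partial M_{ij}=\gamma M_{ij}+\omega A_{ij}$, where*
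$$\gamma=\sigma^2\mathcal L_2+o(1),\qquad \omega=(\tfrac12\kappa_3\mathcal L_3+o(1))\epsilon^2 .$$
2. *In every direction,*
$$\mathcal H_i=\nabla^2\mathcal L[X_{ii},-X_{i\bar i},\dot V_i,\beta_i]+\gamma\sum_{j\text{ far}}X_{ij}^2+o(1)\Big(\sum_jX_{ij}^2+\beta_i^2\Big).$$
3. *If $X_{i\bar j}=-X_{ij}$ for all $j$, then, with no error term,*
$$\mathcal H_i=q(X_{ii},\dot V_i,\beta_i)+h_1\sum_{j:A_{ij}=1}X_{ij}^2+h_0\sum_{j:M_{ij}=0}X_{ij}^2 .$$
*The coefficients of the quadratic form $q(X,\dot V,\beta)$ are within $o(1)$ of those of $\nabla^2\mathcal L[X,X,\dot V,\beta]$, and*
$$h_1-\gamma=(\tfrac13\kappa_4\mathcal L_4+o(1))\epsilon^2,\qquad h_0-\gamma=-(\tfrac16\kappa_4\mathcal L_4+o(1))\epsilon^2 .$$

The exact form in part 3 is needed because the curvature we must detect is only of order $\epsilon^2$.

## 4. Stable Geometries in Toy Models of Superposition

The loss is invariant under $W\mapsto OW$ for $O\in O(m)$. Call a critical point **stable** if $L$ is $C^2$ near it and its Hessian is positive definite transversally to this orbit. Such a point is a strict local minimum modulo $O(m)$, and gradient flow started nearby converges to its orbit.

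### 4.1. A Stability Criterion

**Theorem 1 (Stability of Doubles).** *Let $k\ge2$, $0<p<p_0(k)$ and $0\le\rho<k/3$. There are $d_0$, $\delta>0$ and parameters $(g_d,b_d)$ such that, for $d\ge d_0$, the double of every $(k,d)$-frame $T$ is a critical point of $L$, with $L/n=O_k(p^2\log(1/p))$. Moreover:*

*(a) It is stable if $N-d\le\delta d$ and $\sum_{j:\,T_j\perp T_i}T_jT_j^\top\preceq\rho I$ for all $i$.*

*(b) Its Hessian has a negative eigenvalue if $T$ is an orthogonal sum of two nonempty frames.*

*Proof.* Let $(g,b)=(g_d,b_d)$ minimize $\ell_d$ on $K$. By the central limit theorem, $\ell_d\to\ell$ uniformly on $K$, so these points approach the compact set of minimizers of $\ell$. For large $d$, the conclusions of Lemma 3.2 therefore hold at $(g_d,b_d)$, with margins independent of $d$. In particular, Lemmas 3.1 and 3.3 apply.

*Step 1: criticality.* All the derivatives $\partial L/\partial c_i$ are equal, so they vanish by stationarity in $b$. By Lemma 3.3(1), the matrix $\Phi=(\partial R_i/\partial M_{ij})$ has the form
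$$\Phi=\gamma M+\alpha_0I+\alpha\Pi+\omega A,\qquad \alpha\ge\gamma g-p^2/2 .$$
By Lemma 3.2(2), $\alpha$ is bounded below by a positive constant, and $0<\omega=O(1/d)$.

We have $WM=\lambda W$, $W\Pi=-W$ and $WA=0$, so $W\Phi=(\gamma\lambda+\alpha_0-\alpha)W$. Stationarity in $g$ says that $\operatorname{tr}(W\Phi W^\top)=0$. Hence $\nabla_WL=2W\Phi=0$, and
$$\Phi=\gamma(M-\lambda I)+\alpha(I+\Pi)+\omega A .$$

*Step 2: the second variation.* Move along $(W+tU,\ c+t\beta)$ and put
$$X=W^\top U+U^\top W,\qquad \dot F=UW^\top+WU^\top,\qquad e_i=W_i^\top\dot FW_i .$$
Then $L''=\sum_i\mathcal H_i+2\langle\Phi,U^\top U\rangle$. Tightness gives
$$\|X\|^2=2\lambda\|U\|^2+2\operatorname{tr}\big((UW^\top)^2\big). \tag{4.1}$$
Since $\langle M,U^\top U\rangle=\|UW^\top\|^2$, it follows that $2\langle M-\lambda I,U^\top U\rangle=\|\dot F\|^2-\|X\|^2$. Therefore
$$L''=\sum_i\mathcal H_i-\gamma\|X\|^2+\gamma\|\dot F\|^2+2\langle\alpha(I+\Pi)+\omega A,\ U^\top U\rangle . \tag{4.2}$$
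Also $2(MX)_{ii}=\lambda X_{ii}+e_i$ and $e_i^2\le g\|\dot FW_i\|^2$. These give
$$\dot V_i=\sigma^2\big(2g(k-1)X_{ii}+2gX_{i\bar i}+e_i\big),\qquad \sum_ie_i^2\le2kg^2\|\dot F\|^2 . \tag{4.3}$$

The linear involution $(W,c)\mapsto(-W\Pi,\Pi c)$ preserves $L$ and fixes the double, so its two eigenspaces are orthogonal for the Hessian. On one of them $U\Pi=U$, and we call these directions *even*. On the other $U\Pi=-U$, and we call these *odd*.

The normal space to the orbit is defined by the condition that $UW^\top$ is symmetric. Even directions have $UW^\top=0$, so the normal space splits in the same way. We treat the two parts separately.

*Step 3: even directions.* Here $\dot F=0$, $X_{i\bar i}=0$ and $\|X\|^2=2\lambda\|U\|^2$. Lemma 3.3(2), (4.2) and (4.3) give
$$L''\ge\sum_iB_0(X_{ii},0,\beta_i)+4\alpha\|U\|^2+2\omega\langle A,U^\top U\rangle-o(1)(\|U\|^2+\|\beta\|^2).$$
The symmetric $0/1$ matrix $J-A$ has row sums $2(N-d)\le2\delta d$, and $J\succeq0$. Hence $A\succeq-2\delta d\,I$. As $\omega=O(1/d)$, we can fix $\delta$ so that the third term is at least $-\alpha\|U\|^2$. By Lemma 3.2(3), $L''$ is positive definite on even directions for large $d$.

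*Step 4: odd directions.* Now $X_{i\bar j}=-X_{ij}$, and the last term of (4.2) vanishes. Let $\Sigma_1$ be the sum of $X_{ij}^2$ over the pairs with $A_{ij}=1$, and let $\Sigma_0$ be the sum over the pairs with $M_{ij}=0$. Then $\|X\|^2=2\sum_iX_{ii}^2+\Sigma_1+\Sigma_0$, and Lemma 3.3(3) gives the identity
$$L''=\Big[\sum_i\big(q(X_{ii},\dot V_i,\beta_i)-2\gamma X_{ii}^2\big)+\gamma\|\dot F\|^2\Big]+(h_1-\gamma)\Sigma_1+(h_0-\gamma)\Sigma_0 . \tag{4.4}$$
By (4.3) and the positive definiteness of $B_1$, the bracket is at least $c_1\sum_i(X_{ii}^2+\beta_i^2)$ for large $d$, where $c_1>0$ does not depend on $d$.

In a normal direction, (4.1) gives $\|X\|^2\ge4kg\|U\|^2$. The hypothesis of (a) then yields
$$\Sigma_0\le4\sum_i\sum_{j:M_{ij}=0}\langle U_i,W_j\rangle^2\le8\rho g\|U\|^2\le\frac{2\rho}k\|X\|^2 .$$
Put $\chi=\kappa_4\mathcal L_4\epsilon^2/6>0$. The last two terms of (4.4) sum to at least
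$$\chi\big(2\Sigma_1-\Sigma_0-o(1)\|X\|^2\big)\ge\chi\Big(\big(2-\tfrac{6\rho}k-o(1)\big)\|X\|^2-4\sum_iX_{ii}^2\Big).$$
Since $\rho<k/3$ and $\chi\to0$, we obtain $L''>0$ unless $U=0$ and $\beta=0$. This proves (a).

*Step 5: orthogonal sums.* Since $k>1$, there is $y\ne0$, supported on the features of the first summand, with $\Pi y=-y$ and $Wy=0$. Let $u\neq0$ lie in the span of the second summand, and take $U=uy^\top$ and $\beta=0$. Then $\dot F=0$, and $X$ is nonzero and supported on orthogonal pairs. Identity (4.4) gives $L''=(h_0-\gamma)\|X\|^2<0$. This proves (b). ∎

Part (a) covers all large real equiangular tight frames of redundancy $k$, for which $N-d=1$ and $\rho=0$. These minima reconstruct well: their loss per feature is $O_k(p^2\log(1/p))$, against $p/3$ for the zero output.

### 4.2. Stable Saturation Is Universal

For the rest of this section, fix $0<p<p_0(8)$, and let $r$ be a power of two that is sufficiently large in terms of $p$.

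**Theorem 2 (Universality).** *Let $\Gamma$ be any $z$-regular graph on $v=7r+1+z$ vertices, with $z\le c_0\sqrt r$. The toy model with $n=2vr$ and $m=n/16$ has a stable critical point with the following properties.*

1. *The features form groups of size $2r$ indexed by the vertices of $\Gamma$. Two features in different groups are orthogonal exactly when the vertices are adjacent.*
2. *Capacity is saturated, with $F=\lambda I$, $\mu_i=\delta_\lambda$ and $D_i=1/16$ for all $i$.*
3. *The eigenvalue $\lambda$, the bias and the loss per feature depend only on $p$ and $r$.*

*Proof.* Take any frame built from $\Gamma$ as in Section 2.1. It has $k=8$, $d=7r^2$ and $(N-d)/d=(1+z)/(7r)\to0$. By (2.1), Theorem 1(a) applies with $\rho=2<8/3$. ∎

The following corollaries are proved in Appendix C. The first says that no local pattern of positive, negative and absent interference is forbidden.

**Corollary 3 (Every Sign Pattern).** *Let $z\le c_0\sqrt r$, and label each pair in $\{1,\dots,z\}$ by $+$, $-$ or $0$. Some stable point as in Theorem 2 has $z$ features whose inner products have exactly these signs.*

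An *association scheme* on the features is a family of $0/1$ matrices that includes $I$, sums to $J$, and spans an algebra closed under transposition. As in Theorem 4 of Ivanov et al., a geometry *lies in* the scheme if $M$ belongs to this algebra. Two geometries are *equivalent* if an orthogonal map carries one set of feature vectors onto the other.

**Corollary 4 (No Spectral Classification).** *For $n=2r(7r+4)$ and $m=n/16$, there are at least $n^{(1/4-o(1))n}$ pairwise inequivalent stable, capacity-saturating critical points with the same frame operator, spectral measures, biases and loss. Each has symmetry group exactly $\{\pm I\}$, is not an orthogonal sum of smaller configurations, and lies in no association scheme.*

**Corollary 5 (Unstable Schemes).** *For $n=4r(7r+1)$ and $m=n/16$, there is a capacity-saturating critical point that lies in an association scheme and is not a local minimum. It has the same spectral measures, dimensionalities, bias and loss per feature as the minima of Theorem 2.*

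## 5. Limitations and Conclusion

The tight-frame decomposition of Ivanov et al. cannot be refined to a classification by spectra or by association schemes, even after restricting to stable points. Spectral measures tell us which features share an eigenspace. Inside one eigenspace, a stable model can hold an arbitrary sparse regular graph that these measures do not register.

Our results are asymptotic, and we have not computed the thresholds on $p$ and $r$. The minima are local. We do not claim that they are global, or that random initialization is likely to reach them. The curvature we guarantee is only of order $1/n$, so noisy training may leave them. Finally, $\Gamma$ prescribes a vanishing fraction of the pairs to be orthogonal. Whether arbitrary dense graphs can be realized in the same way remains open.

## 6. Impact Statement

This work is mathematical and introduces no models or data. Its practical message is that matching spectral diagnostics and matching loss do not show that two models have the same feature geometry.

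# Appendix

## A. Line Systems

We use the following theorem of Barber et al. (2016). There is $\varepsilon_0>0$ such that, for large $v$, a graph on $v$ vertices decomposes into edge-disjoint copies of $K_8$ whenever its minimum degree is at least $(1-\varepsilon_0)v$, all its degrees are divisible by $7$, and its number of edges is divisible by $28$.

**Proof of Lemma 2.1.** Call a pair of vertices *close* if its distance in $\Gamma$ is exactly two. Process the close pairs one at a time, extending each to a line by adding six *helpers*. We require that every other pair on the new line has distance at least three and is not yet covered. We also require that no vertex is a helper more than $6z^2$ times.

There are at most $vz^2/2$ close pairs, so at most $v/2$ vertices ever reach the helper limit. Each vertex lies on at most $7z^2$ chosen lines, and hence in at most $49z^2$ covered pairs. Each of the at most seven vertices already on the new line therefore excludes at most $1+z^2+49z^2\le51z^2$ candidates. For small $c_0$ we have $357z^2<v/2$, so a helper is always available.

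The complement of $\Gamma$ is $7r$-regular with $7rv/2$ edges, so it satisfies both divisibility conditions. Deleting the chosen copies of $K_8$ preserves these conditions and leaves minimum degree at least $v-1-z-49z^2$. For small $c_0$, the cited theorem decomposes the rest. This gives (1).

A line through $P$ contains no neighbor of $P$. On any other line, the neighbors of $P$ are pairwise close. No line contains two close pairs, which gives (2). ∎

## B. Analysis of the Loss

Direct integration gives, for $g>0$,
$$\varphi(g,u)=\frac p3+(1-p)u_+^2-\frac pg(g+u)_+^2+\frac{p(g+1)}{3g^2}\big[(g+u)_+^3-u_+^3\big]. \tag{B.1}$$

**Proof of Lemma 3.1.** By (B.1), $\varphi$ has a locally Lipschitz gradient and is $C^2$ away from $u=0$ and $u=-g$. For any $M$, the bounded random variable $b_i+\sum_{j\ne i}M_{ij}x_j$ has no atom other than $b_i$. Dominated convergence shows that $R_i$ is $C^2$ wherever $-M_{ii}<b_i<0$. ∎

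**Proof of Lemma 3.2.** In this proof $k$ is fixed and $p\to0$. Put $s=\sqrt{V_g}\asymp\sqrt p$ and $\theta=-b/s$. Let $\psi$ and $\Psi$ be the standard Gaussian density and upper tail, evaluated at $\theta$.

*Location of the minimizers.* Take $g=1$ and $\theta=\sqrt{2\log(1/p)}$, and condition on whether $x_1$ is active. This gives
$$\ell\le\mathbb E(b+sZ)_+^2+p\,\mathbb E(b+sZ-x_2)^2=O(p^2\log(1/p)).$$
On the other hand, the event $\{x_1\neq0,\ x_2=0\}$ gives
$$\ell/p\ge\int_0^1(t-(gt+b)_+)^2dt-o(1)$$
uniformly on $K$. The integral vanishes only at $(1,0)$. So all minimizers tend to $(1,0)$ and are interior.

*Expansion.* Let $G_j(u)=\mathbb E(u+\sqrt VZ)_+^j$, so that $\partial_VG_j=\frac12\partial_u^2G_j$ and
$$\mathbb E\,G_j(u-\bar gx_2)=(1-p)G_j(u)+\frac p{(j+1)\bar g}\big[G_{j+1}(u)-G_{j+1}(u-\bar g)\big].$$
Substituting into (B.1) yields
$$\mathcal L=\frac p3+(1-p)^2G_2(c)+p(1-p)\mathcal P_0+p^2\mathcal P_1+p\mathcal R, \tag{B.2}$$
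where
$$\mathcal P_0=-\frac{G_2(g+c)}g+\frac{(g+1)G_3(g+c)}{3g^2},\qquad \mathcal P_1=-\frac{G_3(g+c)}{3g\bar g}+\frac{(g+1)G_4(g+c)}{12g^2\bar g}.$$
The remainder $\mathcal R$ is a linear combination of $G_3$ and $G_4$ at the arguments $c$, $c-\bar g$ and $c+g-\bar g$. Its coefficients are smooth in $(g,\bar g)$, with bounds uniform in $p$. At our point all three arguments are at most $b$.

Since $g+b\to1$, we may replace $G_j(g+c)$ by the polynomial $\mathbb E(g+c+\sqrt VZ)^j$. The error and its derivatives are exponentially small in $1/p$. After this replacement, $\mathcal P_0$ and $\mathcal P_1$ are fixed smooth functions near $(1,1,0,0)$, and at $V=0$,
$$\tfrac13+\mathcal P_0=\int_0^1((1-g)t-c)^2dt+\frac{(g+1)c^3}{3g^2}. \tag{B.3}$$

*Parts 1 and 2.* Both $\partial_c\mathcal P_0$ and $\partial_c\mathcal R$ are $o(1)$. Stationarity in $b$ therefore gives $G_1(b)=s\,\mathbb E(Z-\theta)_+=o(p)$. Hence $\theta\to\infty$, and in particular $b<0$. Differentiating (B.2) now gives
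$$\begin{aligned}
\mathcal L_2&=2(1-p)^2\Psi+(2+o(1))p,\\
\mathcal L_3&=2(1-p)^2\psi/s+(4+o(1))p,\\
\mathcal L_4&=2(1-p)^2\theta\psi/s^2+O(p\psi/s)+(4+o(1))p^2 .
\end{aligned}$$
Thus $\mathcal L_3,\mathcal L_4>0$ and $g\sigma^2\mathcal L_2\ge(\frac23-o(1))p^2$. Also $\mathcal L_2=o(1)$.

*Part 3.* Write the third argument of $\nabla^2\mathcal L$ in $B_\iota$ as $2sw$. Use $(X,w,\beta)$ as coordinates, and put $\nu=X^2+w^2+\beta^2$. We bound the Hessian of each term of (B.2).

- The Hessian of $G_2(c)$ is
$$2\Psi\beta^2+4\psi\beta w+2\theta\psi w^2=2\,\mathbb E[(\beta+wZ)^2;Z>\theta]-2\Psi w^2\ge-2\Psi w^2 .$$
- By (B.3) and $s\to0$, the terms with $\mathcal P_0$ and $\mathcal P_1$ contribute $2p\int_0^1(Xt+\beta)^2dt+o(p)\nu$.
- For $u\le0$ we have $\partial_u^iG_j(u)=O(s^{j-i})$. So $p\mathcal R$ contributes $O(ps)\nu$.

Finally, since $k\ge2$,
$$\frac{\sigma^2e^2}{2kg^2}=\frac{4(k-1)}k\big(w+O(\sqrt p)X\big)^2\ge\tfrac32w^2-O(p)X^2 .$$
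Adding these estimates and using the formula for $\mathcal L_2$, we obtain
$$B_\iota\ge2p\int_0^1(Xt+\beta)^2dt+3pw^2-o(p)\nu .$$
This is positive definite for small $p$. ∎

**Proof of Lemma 3.3.** Fix a row $i$. Its far interference is $\epsilon\sum_{l=1}^d\eta_l$, where the $\eta_l=x_j-x_{\bar j}$ run over the $j$ with $M_{ij}=\epsilon$. These variables are independent and symmetric, with $\mathbb E\eta_l^2=2\sigma^2$ and $\mathbb E\eta_l^4=2\kappa_4+12\sigma^4$. Split the sum as $\tau+\zeta$, where $\tau=\epsilon(\eta_1+\eta_2)$.

*Smoothing.* Let $\mathcal G$ be the event that at least $pd$ of the $2d-4$ features in $\zeta$ are active. It fails with probability $e^{-\Omega(d)}$. Conditioning on the active set and using $(\sin y/y)^2\le(1+y^2/3)^{-1}$, we get
$$\big|\mathbb E[e^{\mathrm iy\zeta};\mathcal G]\big|\le(1+\epsilon^2y^2/12)^{-pd/2}\le(1+c_2y^2)^{-3}$$
for large $d$, with $c_2>0$ independent of $d$. By the central limit theorem, Fourier inversion and dominated convergence, the function $u\mapsto\mathbb P(\zeta>u,\mathcal G)$ converges uniformly to $\mathbb P(\sqrt{V_g}Z>u)$, together with its first three derivatives.

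As a function of $u$, each second derivative of $\varphi$ is zero for $u<-g$, polynomial on $(-g,0)$, and constant for $u>0$. It is therefore a mixture of step functions with bounded total variation. It follows that $f(t)=\mathbb E\,\varphi_{uu}(g,b-gx_{\bar i}+\zeta+t)$ satisfies
$$f(t)=f_2+f_3t+\tfrac12f_4t^2+O(\epsilon^3)\quad(|t|\le2\epsilon),\qquad f_j=\mathcal L_j+o(1). \tag{B.4}$$
The same argument gives such an expansion for every other second derivative in $(g,\bar g,c)$, where $\bar g=-M_{i\bar i}$. Its coefficients are within $o(1)$ of the matching derivatives of $\mathcal L$.

*Part 1.* If $u$ is the pre-activation of feature $i$, then
$$\partial R_i/\partial M_{i\bar i}=-2\,\mathbb E[(x_i-u)x_{\bar i};u>0]\ge-2\,\mathbb E[x_ix_{\bar i}]=-p^2/2 .$$
Write $\partial_j=\partial/\partial M_{ij}$ for far $j$. The derivative $\partial_jR_i$ depends only on $M_{ij}$. It vanishes when $M_{ij}=0$, because $\xi_j$ is centered. Its two remaining values define $\gamma$ and $\omega$. For a feature $j$ occurring in $\tau$,
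$$\partial_jR_i=\mathbb E\Big[\xi_j\int_0^\tau f\Big]=\sigma^2f_2M_{ij}+\tfrac12\kappa_3f_3\epsilon^2+O(\epsilon^3),$$
which gives the stated estimates.

*Part 2.* Mixed derivatives involving a far index with $M_{ij}=0$ vanish exactly. Any two other far indices may be assumed to occur in $\tau$. For far $j\ne l$ and $\vartheta,\vartheta'\in\{g,\bar g,c\}$, the expansions give
$$\begin{aligned}
\partial_j^2R_i&=\sigma^2\mathcal L_2+o(1), &\partial_j\partial_lR_i&=\sigma^4\mathcal L_4M_{ij}M_{il}+o(\epsilon^2),\\
\partial_\vartheta\partial_{\vartheta'}R_i&=\partial_\vartheta\partial_{\vartheta'}\mathcal L+o(1), &\partial_\vartheta\partial_jR_i&=\sigma^2M_{ij}\,\partial_\vartheta\mathcal L_2+o(\epsilon).
\end{aligned}$$
Only $2d=O(\epsilon^{-2})$ far indices carry off-diagonal errors, so the error matrix has operator norm $o(1)$. The identity $\partial_V\mathcal L=\frac12\mathcal L_2$ puts the main terms in the stated form.

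*Part 3.* In this case the far increment is $\sum_lY_l\eta_l+\sum_{j:M_{ij}=0}X_{ij}\xi_j$, where
$$2\sum_lY_l^2=\sum_{j:A_{ij}=1}X_{ij}^2,\qquad \dot V_i=4\sigma^2\epsilon\sum_lY_l .$$
The $\eta_l$ are exchangeable, so $\mathcal H_i$ depends on $Y$ only through $\sum_lY_l^2$ and $\sum_lY_l$. This gives the exact decomposition, and the entrywise estimates of Part 2 give the coefficients of $q$. By (B.4), up to errors $O(\epsilon^3)$,
$$\begin{aligned}
h_1&=\tfrac12\mathbb E[(\eta_1^2-\eta_1\eta_2)f(\tau)]&&=\sigma^2f_2+\epsilon^2f_4(2\sigma^4+\kappa_4/2),\\
\gamma&=\tfrac1{2\epsilon}\mathbb E\big[\eta_1\textstyle\int_0^\tau f\big]&&=\sigma^2f_2+\epsilon^2f_4(2\sigma^4+\kappa_4/6),\\
h_0&=\sigma^2\,\mathbb Ef(\tau)&&=\sigma^2f_2+\epsilon^2f_4\cdot2\sigma^4 .
\end{aligned}$$
Subtracting completes the proof. ∎

## C. Proofs of the Corollaries

**Proof of Corollary 3.** Take vertices $1,\dots,z$, $1',\dots,z'$, $o$ and $o'$. If the pair $\{i,j\}$ has label $0$, add the edges $ij$ and $i'j'$. Otherwise add $ij'$ and $i'j$. Join $o$ to every $i$, and $o'$ to every $i'$. This graph is $z$-regular. Complete it to $\Gamma$ with a disjoint $z$-regular graph on the remaining $7r-1-z$ vertices, which exists because $z(7r-1-z)$ is even.

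Choose one feature at each of the vertices $1,\dots,z$. The zero entries are already correct. These vertices are all neighbors of $o$, so by Lemma 2.1(2) the non-adjacent pairs among them lie on distinct lines. Negating the row of $H_i$ that belongs to the line through $i$ and $j$ changes the sign of that pair and of no other chosen pair. So each sign can be set independently, and the proof of Theorem 2 applies to the result. ∎

**Proof of Corollary 4.** A random cubic graph on $v=7r+4$ vertices has no nontrivial automorphism with probability $1-o(1)$ (Bollobás, 1982). Its number of triangles is asymptotically Poisson with mean $4/3$ (Bollobás, 1980). We can therefore fix a cubic graph $\Gamma$ with no nontrivial automorphism and exactly one triangle. Fix a line system for it.

Let each $H_P$ be the Sylvester matrix with its rows permuted independently and uniformly at random. By the proof of Theorem 2, every outcome is stable, and all outcomes have the same spectral data, bias and loss. None is an orthogonal sum, because the complement of $\Gamma$ is connected.

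*No scheme.* The algebra of a scheme is closed under entrywise polynomials, and each of its elements has constant diagonal. If it contained $M$, it would contain $J-A=(I+A_\Gamma)\otimes J_{2r}$, where $A_\Gamma$ is the adjacency matrix of $\Gamma$. At a vertex lying on $t$ triangles, the diagonal entries of $(J-A)^3$ equal $4r^2(10+2t)$. Both $t=0$ and $t=1$ occur, which is a contradiction.

*Equivalences are diagonal.* Distinct vertices have distinct closed neighborhoods, since otherwise swapping them would be an automorphism. So the groups of features are the classes of equal rows of $J-A$. An equivalence between two outcomes therefore induces an automorphism of $\Gamma$, which must be trivial. It then preserves every $E_P$, and hence every coordinate axis $E_P\cap E_Q$. So it is a diagonal sign matrix $\Delta$.

*No symmetry.* Suppose $\Delta$ preserves an outcome. Each $H_P$ has an all-ones column, so the signs of $\Delta$ on $E_P$ must form a column of $\pm H_P$. Every non-constant column has $r/2$ entries of each sign. For a fixed non-constant sign vector, this event therefore has probability at most $2r/\binom r{r/2}\le2r(r+1)2^{-r}$, independently over $P$.

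Fix the set of $j$ vertices at which $\Delta$ is non-constant. A vertex with constant sign $+$ and a vertex with constant sign $-$ share no line, so they are adjacent. If both signs occur, there are thus at most six constant vertices. In either case there are at most $2^6$ choices of constants. These determine $\Delta$ except on the at most $jr/8$ lines inside the non-constant set.

If $j=0$, then $\Delta=\pm I$. The probability that any other symmetry exists is at most
$$2^6\sum_{j\ge1}\big(v\cdot2^{r/8}\cdot2r(r+1)2^{-r}\big)^j=o(1).$$

*Counting.* Some $\log_2r$ columns of the Sylvester matrix distinguish all its rows. So at most $(2r)^{\log_2r}$ row permutations preserve its set of signed columns. The distinct outcomes are equally likely, and each equivalence class contains at most $2^m$ of them. The number of classes with symmetry group $\{\pm I\}$ is therefore at least
$$(1-o(1))\,2^{-m}\big(r!/(2r)^{\log_2r}\big)^v=\exp\big((1-o(1))vr\log r\big).$$
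Since $vr=n/2$ and $r\asymp\sqrt n$, this equals $n^{(1/4-o(1))n}$. ∎

**Proof of Corollary 5.** Let $T$ be the orthogonal sum of two copies of the frame of Section 2.1 with $z=0$. It is again an $(8,7r^2)$-frame. By Theorem 1, its double is a critical point with the stated data and is not a local minimum.

Divide the pairs of features into six classes: equal, antipodal, orthogonal within a group, inner product $\epsilon$, inner product $-\epsilon$, and in different summands. Split $\mathbb R^n$ into the $-1$ and $+1$ eigenspaces of $\Pi$. The span of the six class matrices becomes
$$\operatorname{span}\{I,T^\top T\}\ \oplus\ \operatorname{span}\{I,J_{\rm group},J_{\rm summand},J\},$$
where $J_{\rm group}$ and $J_{\rm summand}$ mark the pairs in the same group and in the same summand. The first space is an algebra by tightness. The second is an algebra because the partitions are nested and each has blocks of equal size. So the six classes form an association scheme, and its algebra contains $M$. ∎

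## D. Related Work

- **Scherlis et al. (2022); Ivanov et al. (2026): Capacity and Tight Frames.** These papers characterize the saturating matrices. Ivanov et al. add the spectral measure, a test for membership in an association scheme, and a stationarity condition for gradient flow. Our examples satisfy their saturation hypothesis exactly, and show that the test does not decide stability in either direction.

- **Chen et al. (2023): Polygons.** They derive critical points of the toy model for $m=2$, under the approximation that exactly one feature is active. This is the closest earlier analysis of individual critical points that we know.

- **Cowsik et al. (2024): Gaussian Interference.** For an untied model, they approximate the interference by a Gaussian, find that tight frames minimize its variance, and derive the upper bound of order $p^2\log(1/p)$. Our limit $\mathcal L$ and the test point in Lemma 3.2 follow their idea. That approximation does not distinguish between tight frames, whereas the fourth-cumulant term in Lemma 3.3 does.

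- **Ivanitskiy et al. (2026); Basu Roy Chowdhury and Weiner (2026): Performance Guarantees.** The first paper proves support recovery for equiangular and nearly tight frames. The second bounds the reconstruction loss of tied autoencoders. They ask how well a dictionary performs, while we ask which dictionaries are local minima.

- **Fickus et al. (2012; 2018): Frames from Designs.** The construction of tight frames from incidence structures and Hadamard matrices is taken from these papers. We add line systems that avoid a prescribed graph and satisfy (2.1).

- **Cohn et al. (2010): Equilibrium Without Symmetry.** They find configurations with no symmetry that are in equilibrium for every pair potential. Those examples come from strongly regular graphs, so they lie in association schemes. Step 1 of Theorem 1 uses a similar balancing of forces. Our configurations are also stable for the toy-model loss, and those of Corollary 4 lie in no scheme.
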